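\documentclass[12pt,oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{asm}{Assumption}
\newcommand{\PN}{\mathbb{P}_{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\one}{\boldsymbol{1}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title[Dyadic Sample Selection with a Slow or Unidentified First Step]{Dyadic Regression with Sample Selection When the First Step Is Slow or Unidentified}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sakamoto (2024) derives the limit distribution of a kernel-weighted estimator for panel dyadic regression with endogenous links, assuming that the link coefficients are estimated with negligible error. We remove this assumption. We expand the estimator around any consistent first step, and we prove asymptotic normality with a distribution-free first step, uniformly over the degree of degeneracy and sparsity. We then show that the link coefficients need not even be identified. A new minimum distance estimator has error of order $\sigma_n n^{-1/2}+(n^{2}\rho_n)^{-s/(2s+1)}$, where $n$ is the number of nodes, $\rho_n$ the link density, $s$ the smoothness, and $\sigma_n$ the unknown strength of node-level shocks. This rate is minimax, and it cannot be improved even when the link coefficients are known.
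\end{abstract}

\maketitle
\noindent\textbf{Keywords:} Dyadic Data, Sample Selection, Fixed Effects, Weak Identification, Sparse Networks, Minimax Rate.

\section{Introduction}
\noindent A bilateral flow, such as trade or migration, is recorded only for pairs that have formed a link. When the shocks behind the link are related to the shocks behind the flow, a regression on linked pairs is biased (Heckman, 1979). Sakamoto (2024) treats this problem in a panel with fixed effects and time-varying node-level shocks. Following Kyriazidou (1997), that paper differences the outcomes over time and uses a kernel to concentrate on pairs whose estimated selection index has barely changed. With $n$ nodes, $N=n(n-1)/2$ dyads and bandwidth $h_n$, its main theorem gives a normal limit at rate $\sqrt n$, or at rate $\sqrt{Nh_n}$ if the H\'ajek projection of the score is degenerate.

That theorem assumes that an estimator $\hat\gamma$ of the link coefficients satisfies
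\begin{equation}\label{eq:fast}
\sqrt{Nh_n}\,(\hat\gamma-\gamma)=o_p(1).
\end{equation}
This excludes even $\sqrt n$-consistent estimators. Sakamoto (2024) justifies \eqref{eq:fast} by restricting the link errors, for instance to be logistic and independent across dyads, and leaves both slower first steps and sparse networks open. What can be learned about the outcome coefficients $\beta$ without \eqref{eq:fast}? We give three answers.

First, Theorem \ref{thm:normal} extends the distribution theory. It gives the first-order effect of any consistent $\hat\gamma$, however slowly it converges. When $\hat\gamma$ is the smoothed maximum score estimator, which needs no parametric or independence assumption on the link errors, the second step is asymptotically normal with a corrected variance. One approximation covers every degree of degeneracy and allows the expected number of links to diverge arbitrarily slowly. Proposition \ref{prop:var} provides standard errors.

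Second, Theorem \ref{thm:robust} shows that $\beta$ can be estimated at the same rate with no identification condition on $\gamma$. The reason is an inequality. With a bounded score, the selection bias of a pair is at most the change in its link probability between the two periods. Hence, if the links cannot tell two values of $\gamma$ apart, the pairs on which these values disagree are nearly free of selection bias. We turn this observation into a minimum distance estimator whose only tuning parameter is the bandwidth. It adapts to the strength of identification and of the node-level shocks, with no logarithmic loss.

Third, Theorem \ref{thm:lower} shows that this rate is optimal even for a researcher who knows $\gamma$. It also shows that no estimator satisfies \eqref{eq:fast} uniformly over the model, and that the degeneracy condition of Sakamoto (2024) does not by itself allow a feasible estimator to converge faster than $\sqrt n$.

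Theorem \ref{thm:normal} builds on work on binary choice and on dyadic data. Kyriazidou (1997) discusses the effect of a slow first step for independent observations. Our first step is due to Manski (1987) and Horowitz (1992); see Charlier, Melenberg and van Soest (1995) for the panel version. Chiang and Rafi (2026) prove that unsmoothed maximum score is $\sqrt n$-normal in non-degenerate multiway arrays and has a cube-root component near degeneracy. They consider dense arrays with a nonsingular Hessian and no outcome equation. Normality of kernel averages under degeneracy goes back to Hall (1984) and, for dyadic data, to Graham, Niu and Powell (2024).

The inequality behind Theorem \ref{thm:robust} is a contamination bound of the kind used by Horowitz and Manski (1995) and Lee (2009) for partial identification. The use of odd functions of exchangeable errors is familiar from Honor\'e (1992), and comparing two parameter values on the set where they disagree is an idea of Yatracos (1985). Song (2014) gives conditions under which a cube-root consistent index estimator has no first-order effect in cross-sectional selection models. We are not aware of an earlier result that attains the optimal rate in Kyriazidou's model, dyadic or not, without consistent estimation of the selection index.

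\section{Model}
\subsection{Setup}\mbox{}\\
For nodes $i<j$ and periods $t=1,2$, let
\begin{align*}
Y_{ijt}^{*}&=W_{ijt}'\beta+\psi(A_i,A_j)+\epsilon_{ijt},\\
d_{ijt}&=\one\{R_{ijt}'\gamma+\varphi(B_i,B_j)\geq\eta_{ijt}\}.
\end{align*}
We observe the regressors and the links $d_{ijt}$, and we observe $Y_{ijt}=Y_{ijt}^{*}$ if $d_{ijt}=1$. The regressors $W_{ijt}=w(X_{it},X_{jt})$ and $R_{ijt}=r(Z_{it},Z_{jt})$ are symmetric functions of node characteristics. The fixed effects $A_i,B_i$ enter through unknown symmetric functions $\psi,\varphi$. Put $\xi_i=(X_{i1},X_{i2},Z_{i1},Z_{i2},A_i,B_i)$ and $\zeta_i=(\xi_i,U_i)$, where $U_i$ collects the shocks to node $i$. The first two assumptions describe the model of Sakamoto (2024), with any dependence of the dyad-level shocks on $\xi_i,\xi_j$ absorbed into $\tau$.

\begin{asm}\label{a:data}
The $\zeta_i$ are i.i.d. The $U_{ij}$, $i<j$, are i.i.d.\ and independent of the $\zeta_i$. For some $\tau$ that is symmetric in its first two arguments, $(\epsilon_{ij1},\epsilon_{ij2},\eta_{ij1},\eta_{ij2})=\tau(\zeta_i,\zeta_j,U_{ij})$.
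\end{asm}
\begin{asm}\label{a:exch}
Given $\xi_i,\xi_j$, the law of $(\epsilon_{ij1},\epsilon_{ij2},\eta_{ij1},\eta_{ij2})$ is unchanged when the two periods are swapped.
\end{asm}

We usually drop the subscript $ij$, so that $d_t=d_{ijt}$; inside expectations the dyad is $12$. Let $\Delta$ denote period 1 minus period 2. We normalize $\gamma=(1,\theta_0')'$, which presumes that one link coefficient has a known sign. The parameters satisfy $\theta_0\in\Theta\subset\mathbb R^{q}$ and $\beta\in\mathcal B\subset\mathbb R^{q_w}$, where both sets are compact and convex. Partition $\Delta R=(S,Q')'$ conformably and define
\[
V(\theta)=S+Q'\theta,\qquad V=V(\theta_0)=\Delta R'\gamma,\qquad D=d_1-d_2 .
\]
Let $\phi$ be either the identity or $\tanh$. With dots denoting derivatives, define
\[
G(b)=d_1d_2\,\Delta W\,\phi(\Delta Y-\Delta W'b),\qquad J(b)=d_1d_2\,\Delta W\Delta W'\,\dot\phi(\Delta Y-\Delta W'b),
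\]
and write $G=G(\beta)$ and $J=J(\beta)$. For a dyad-level variable $e$, let $\bar e=E[e|\xi_1,\xi_2]$ and $\tilde e=e-\bar e$.

\subsection{Identification}\mbox{}\\
The selection bias of a dyad is $\bar G$, and the change in its link probability is $\bar D$. The latter controls the former.

\begin{lem}\label{l:dom}
Let Assumptions \ref{a:data}--\ref{a:exch} hold and $E[d_1d_2\phi(\Delta\epsilon)^2]<\infty$. Then $\bar D\geq0$ if $V\geq0$, $\bar D\leq0$ if $V\leq0$, and
\[
\|\bar G\|^2\leq\|\Delta W\|^2\,|\bar D|\,E[d_1d_2\phi(\Delta\epsilon)^2|\xi_1,\xi_2].
\]
If $\phi=\tanh$, then also $\|\bar G\|\leq\|\Delta W\|\,|\bar D|$.
\end{lem}
\begin{proof}
Condition on $\xi_1,\xi_2$ and put $x_t=R_t'\gamma+\varphi(B_1,B_2)$. By symmetry we may take $V=x_1-x_2\geq0$. Since $\eta_1$ and $\eta_2$ have the same law, $\bar D=\Pr(x_2<\eta_1\leq x_1)$. The event $\{d_1d_2=1\}$ is the disjoint union of $\{\max(\eta_1,\eta_2)\leq x_2\}$ and $\{x_2<\eta_1\leq x_1,\ \eta_2\leq x_2\}$. The integral of $\phi(\Delta\epsilon)$ over the first event is zero, because the event is symmetric in the periods and $\phi$ is odd. The second event has probability at most $\bar D$. Apply the Cauchy--Schwarz inequality, or $|\tanh|\leq1$.
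\end{proof}

At $V=0$ the lemma gives Kyriazidou's moment condition $\bar G=0$. It is informative elsewhere too. Let
\[
w_{\theta,\vartheta}=\one\{V(\theta)\geq0\}-\one\{V(\vartheta)\geq0\},
\]
so that $|w_{\theta,\vartheta}|$ indicates the wedge on which two indices disagree in sign. Lemma \ref{l:dom} gives $\bar Dw_{\theta_0,\vartheta}=|\bar D||w_{\theta_0,\vartheta}|$. Hence, if $\phi=\tanh$ and $\|\Delta W\|\leq M$, the pair $(b,\theta)=(\beta,\theta_0)$ satisfies
\begin{equation}\label{eq:ineq}
\big\|E[G(b)|w_{\theta,\vartheta}|]\big\|\leq M\,E[Dw_{\theta,\vartheta}]\qquad\text{for all }\vartheta\in\Theta.
\end{equation}
Suppose that a pair $(b,\theta)$ with $\theta\neq\theta_0$ also satisfies \eqref{eq:ineq}. Add its inequality at $\vartheta=\theta_0$ to the inequality of the true pair at $\vartheta=\theta$. The right-hand sides cancel, so $G(b)$ and $G(\beta)$ both have mean zero on the wedge. As $\phi$ is strictly increasing, $b=\beta$ whenever $\Delta W$ has full rank among the pairs in the wedge with $d_1d_2=1$.

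This argument does not require $\theta_0$ to be identified, and it may well not be. Suppose that $\varphi=0$, $R_1=-R_2$, $Q$ is bounded, and $\eta_t$ has no mass in $[-1,1]$. Then every $\theta$ near $\theta_0$ generates the same data once $\eta_t$ is multiplied by $V(\theta)/V$ on $\{|V|\geq1\}$. Yet pairs with large $|V|$ can still suffer from selection bias.

\subsection{Estimation}\mbox{}\\
Let $\rho=\rho_n\in(0,1]$ be the order of the link probability, and write
\[
\PN[e]=\frac1{N\rho}\sum_{i<j}e_{ij},\qquad \PP[e]=\frac{E[e]}{\rho}.
\]
The factor $\rho$ only rescales the criteria below. For a kernel $K$ and a bandwidth $h=h_n$, let $K_h(v)=K(v/h)/h$ and $\mathcal K(x)=\int_{-\infty}^xK$.

The estimator of Sakamoto (2024) is $\hat\beta(\hat\theta)$, where $\hat\theta$ is a first step and
\[
\hat\beta(\theta)=\PN[d_1d_2\Delta W\Delta W'K_h(V(\theta))]^{-1}\,\PN[d_1d_2\Delta W\Delta Y K_h(V(\theta))].
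\]
The smoothed maximum score estimator $\hat\theta_{S}$ maximizes $\PN[D\,\mathcal K(V(\theta)/h)]$ over $\Theta$.

Our new estimator uses $\phi=\tanh$. With $\hat M=\max_{i<j}\|\Delta W_{ij}\|$, define
\begin{align*}
T_1(b,\theta)&=\big\|\PN[G(b)K_h(V(\theta))]\big\|,\\
T_2(\theta)&=\sup_{u\in\mathbb R^q}\big|\PN[D\sgn(Q'u)K_h(V(\theta))]\big|,\\
T_3(b,\theta)&=\sup_{\vartheta\in\Theta}\frac{\big\|\PN[G(b)|w_{\theta,\vartheta}|]\big\|-\hat M\,\PN[Dw_{\theta,\vartheta}]}{h+\|\theta-\vartheta\|},
\end{align*}
and $T=\max(T_1,T_2,T_3)$. Let $(\check\beta,\check\theta)$ minimize $T$ over $\mathcal B\times\Theta$, up to an error of at most $h^s$, with $s$ as below. The first component is Kyriazidou's moment. The second asks that link probabilities be constant over time on the hyperplane $V(\theta)=0$. The third measures violations of \eqref{eq:ineq}.

\section{Asymptotic Analysis}
\subsection{Regularity Conditions}\mbox{}\\
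Fix a constant $L\geq1$ and an integer $s\geq1$, and let $\mathcal V=[-1/L,1/L]$. The distribution of the data may change with $n$ in any way that respects the assumptions. All results are therefore uniform over the corresponding classes of distributions.

\begin{asm}\label{a:bound}
Almost surely,
\begin{enumerate}
\item $\|Q\|\leq L$ and $\|\Delta W\|\leq L$;
\item $V$ has a conditional density $f(v|Q,\zeta_1)\leq L$;
\item $E[\,|D|+d_1d_2(1+\phi(\Delta\epsilon)^4)\,|\,V,Q,\zeta_1]\leq L\rho$.
\end{enumerate}
\end{asm}
For a dyad-level variable $e$, define the function
\[
m_e(v)=\rho^{-1}E[e|V=v,Q,\zeta_1]\,f(v|Q,\zeta_1),
\]
which is random through $(Q,\zeta_1)$.
\begin{asm}\label{a:smooth}
If $e$ is an entry of $D$, $G$ or $J(b)$, $b\in\mathcal B$, then almost surely $m_e$ is $s$ times continuously differentiable on $\mathcal V$, with derivatives of orders $0,\dots,s$ bounded by $L$.
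\end{asm}
\begin{asm}\label{a:kernel}
$K$ vanishes outside $[-1,1]$ and has a Lipschitz derivative on $\mathbb R$. Also $\int K=1$ and $\int t^jK(t)dt=0$ for $1\leq j<s$. The bandwidth satisfies $h\to0$ and $N\rho h\to\infty$.
\end{asm}

Our $s$ corresponds to $k+1$ in Sakamoto (2024). The two sets of regularity conditions are not nested, and ours ask for more in two respects. We bound $Q$ and $\Delta W$; because Assumption \ref{a:exch} conditions on the regressors, this can be arranged by discarding dyads with large values. We also impose the density and smoothness conditions given $(Q,\zeta_1)$, and on $D$ and $J$ as well as $G$. Conditioning on $\zeta_1$ is what controls the H\'ajek projection of the smoothing bias. The variance bound $O(nh^3)$ used for that term in Sakamoto (2024, proof of Lemma 2) does not vanish at the optimal bandwidth.

In other respects we ask for less. We allow $\rho\to0$. We need four moments of the errors when $\phi$ is the identity, and none when $\phi=\tanh$. We also do not require $(V_{12},V_{13})$ to have a density given $\zeta_2,\zeta_3$, a condition in the revised version of that paper which fails for $r(z,z')=z+z'$.

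Throughout, let
\[
\ell_n=(N\rho h)^{-1/2},\qquad a_n=h^s+\ell_n .
\]

\subsection{Asymptotic Normality}\mbox{}\\
In this subsection and the next, $\phi$ is the identity and $s\geq2$. Define
\[
\Sigma_{WW}=E[m_J(0)],\qquad \Gamma=E[\dot m_G(0)Q'],\qquad H=E[\dot m_D(0)QQ'].
\]
\begin{asm}\label{a:rank}
$\Sigma_{WW}\succeq I/L$ and $E[m_{GG'}(0)]\succeq I/L$. The functions $E[m_{GG'}(\cdot)]$ and $E[m_{|D|}(\cdot)]$ are $L$-Lipschitz on $\mathcal V$.
\end{asm}
This assumption implies that a non-vanishing share of the links is present in both periods, so the sparse networks we cover are those with persistent links. The next assumption is the usual rank condition for maximum score. It is used only for $\hat\theta_S$.
\begin{asm}\label{a:H}
$H\succeq I/L$, and $\Theta$ contains the ball of radius $1/L$ around $\theta_0$.
\end{asm}
Fix $c\neq0$ and let $c_W=\Sigma_{WW}^{-1}c$. For a matrix $\Pi$ specified in the theorem, put $\Psi=c_W'(G-\Pi QD)$ and
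\begin{gather*}
\Omega_1=4E\big[E[m_\Psi(0)|\zeta_1]^2\big],\qquad \Omega_2=E[m_{\Psi^2}(0)]\int K^2,\\
\omega_n^2=\frac{\Omega_1}{n}+\frac{\Omega_2}{N\rho h},\qquad \mathsf B_n=\PP[\Psi K_h(V)].
\end{gather*}

\begin{thm}\label{thm:normal}
Suppose that Assumptions \ref{a:data}--\ref{a:rank} hold, $nh^2\to\infty$ and $N\rho h^3\to\infty$.
\begin{enumerate}
\item For every first step with $\hat\theta-\theta_0=o_p(1)$,
\[
\hat\beta(\hat\theta)-\beta=\Sigma_{WW}^{-1}\big\{\PN[GK_h(V)]-\Gamma(\hat\theta-\theta_0)\big\}+o_p\big(\|\hat\theta-\theta_0\|+a_n\big).
\]
\item Suppose that either \textup{(a)} $\hat\theta-\theta_0=o_p(\ell_n)$ and $\Pi=0$, or \textup{(b)} Assumption \ref{a:H} holds, $\hat\theta=\hat\theta_S$ and $\Pi=\Gamma H^{-1}$. Then $\mathsf B_n=O(h^s)$ and
\[
c'(\hat\beta(\hat\theta)-\beta)=\mathsf B_n+\omega_n\mathcal Z_n+o_p(h^s),\qquad \mathcal Z_n\to_d\mathcal N(0,1).
\]
\end{enumerate}
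\end{thm}

The bandwidth conditions hold for $h\asymp(N\rho)^{-1/(2s+1)}$ whenever $N\rho\to\infty$. For a fixed distribution with $\rho=1$, Taylor's theorem gives $h^{-s}\mathsf B_n\to\mathsf B=E[m_\Psi^{(s)}(0)]\int t^sK(t)dt/s!$. Part (2) then yields
\begin{align*}
\sqrt n\,c'(\hat\beta-\beta)&\to_d\mathcal N(0,\Omega_1)&&\text{if }\Omega_1>0\text{ and }nh^{2s}\to0,\\
\sqrt{Nh}\,c'(\hat\beta-\beta)&\to_d\mathcal N(\sqrt{h_0}\,\mathsf B,\Omega_2)&&\text{if }\Omega_1=0\text{ and }Nh^{2s+1}\to h_0<\infty,\\
h^{-s}c'(\hat\beta-\beta)&\to_p\mathsf B&&\text{if }h^s/\omega_n\to\infty.
\end{align*}
In case (a), these are the three conclusions of Sakamoto (2024, Theorem 1). Case (b) obtains them without \eqref{eq:fast}, with a correction that matters even when there are no node-level shocks. Indeed, since $GD=0$, the first step raises $\Omega_2$ by $E[(c_W'\Pi Q)^2m_{|D|}(0)]\int K^2$.

\subsection{Variance Estimation}\mbox{}\\
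Let $\hat\beta=\hat\beta(\hat\theta_S)$ and $\hat V=V(\hat\theta_S)$, and let $\dot K_h$ be the derivative of $K_h$. Define
\begin{gather*}
\hat\Sigma_{WW}=\PN[JK_h(\hat V)],\quad\hat\Gamma=-\PN[G(\hat\beta)Q'\dot K_h(\hat V)],\quad\hat H=-\PN[DQQ'\dot K_h(\hat V)],\\
\hat\Lambda_{ij}=\rho^{-1}c'\hat\Sigma_{WW}^{-1}\big(G_{ij}(\hat\beta)-\hat\Gamma\hat H^{-1}Q_{ij}D_{ij}\big)K_h(\hat V_{ij}).
\end{gather*}
The factor $\rho$ cancels from $\hat\Lambda_{ij}$. We apply the dyadic variance formula of Fafchamps and Gubert (2007) to these corrected scores:
\[
\hat\omega_n^2=\frac1{N^2}\bigg\{\sum_{i}\Big(\sum_{j\neq i}\hat\Lambda_{ij}\Big)^2-\sum_{i<j}\hat\Lambda_{ij}^2\bigg\}.
\]
\begin{prop}\label{prop:var}
In case \textup{(b)} of Theorem \ref{thm:normal}, if $N\rho h^{2s+1}=O(1)$, then $\hat\omega_n^2/\omega_n^2\to_p1$. If $N\rho h^{2s+1}\to0$, then $c'(\hat\beta-\beta)/\hat\omega_n\to_d\mathcal N(0,1)$.
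\end{prop}

\subsection{Estimation without an Identified First Step}\mbox{}\\
Now let $\phi=\tanh$ and $s\geq1$. We replace Assumptions \ref{a:rank} and \ref{a:H} by a rank condition on the regressors.
\begin{asm}\label{a:wedge}
$E[\,|Q'u|\,m_J(0)]\succeq I/L$ for every unit vector $u$.
\end{asm}
For a fixed distribution with continuously distributed $Q$, this holds for some $L$ as soon as $E[m_J(0)]$ is nonsingular. It does not require links to respond to the index. Thus $H$ may be small or zero, and $\theta_0$ may be unidentified.

We measure the node-level shocks by the smallest number $\sigma_n$ such that, almost surely and for every entry $e$ of $D$ and $G$,
\[
|E[\tilde e|V,Q,\zeta_1]|\leq\sigma_n\rho,\qquad\sup_{v\in\mathcal V}|\dot m_{\tilde e}(v)|\leq\sigma_n .
\]
Assumptions \ref{a:bound}--\ref{a:smooth} imply $\sigma_n=O(1)$. We have $\sigma_n=0$ if the means of $D$ and $G$ given $(\xi_1,\xi_2,U_1)$ do not depend on $U_1$, as when the errors are conditionally independent across dyads.

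\begin{thm}\label{thm:robust}
Suppose that Assumptions \ref{a:data}--\ref{a:kernel} and \ref{a:wedge} hold, and let $r_n=\sigma_nn^{-1/2}+a_n$. Then $T(\beta,\theta_0)=O_p(r_n)$, and there is a constant $C$ such that, uniformly over $(b,\theta)\in\mathcal B\times\Theta$,
\begin{equation}\label{eq:key}
\|b-\beta\|\leq C\,T(b,\theta)+O_p(r_n).
\end{equation}
Consequently $\check\beta-\beta=O_p(r_n)$. In particular, if $h\asymp(N\rho)^{-1/(2s+1)}$, then
\[
\check\beta-\beta=O_p\Big(\frac{\sigma_n}{\sqrt n}+(N\rho)^{-s/(2s+1)}\Big).
\]
\end{thm}

In a dense network, $\check\beta$ is therefore always $\sqrt n$-consistent, even with $s=1$, and it converges at rate $\sqrt{Nh}$ when $\sigma_n=0$. The estimator does not use $\sigma_n$, and $\check\theta$ need not converge. By \eqref{eq:key}, for any threshold with $t_n/r_n\to\infty$, the set $\{b:\inf_\theta T(b,\theta)\leq t_n\}$ contains $\beta$ with probability tending to one and has diameter $O_p(t_n)$. We do not claim a limit distribution for $\check\beta$.

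\subsection{Lower Bounds}\mbox{}\\
Let $\mathcal P_n(\sigma)$ be the set of models that satisfy Assumptions \ref{a:data}--\ref{a:smooth} and \ref{a:wedge} with $\phi=\tanh$ and have $\sigma_n\leq\sigma$. Let $\mathcal P_n^*(\sigma)$ be the subset that also satisfies Assumptions \ref{a:bound}, \ref{a:smooth}, \ref{a:rank} and \ref{a:H} when $\phi$ is the identity.

\begin{thm}\label{thm:lower}
Suppose that $\mathcal B$ and $\Theta$ contain neighborhoods of zero, $L$ is large enough, and $N\rho\to\infty$. There is $c_0>0$ such that the following hold for all large $n$.
\begin{enumerate}
\item For every $\sigma\in[0,1]$ and every estimator $\beta^\dagger$,
\[
\sup_{P\in\mathcal P_n^*(\sigma):\,\theta_0=0}P\Big(\|\beta^\dagger-\beta\|\geq c_0\Big\{\frac{\sigma}{\sqrt n}+(N\rho)^{-s/(2s+1)}\Big\}\Big)\geq\frac14 .
\]
\item There are two models in $\mathcal P_n^*(1)$, each with $E[m_G(0)|\zeta_1]=0$, such that any estimator of $\beta$, and any estimator of $\theta_0$, has error at least $c_0/\sqrt n$ with probability at least $1/4$ under one of them.
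\end{enumerate}
\end{thm}

Part (1) and Theorem \ref{thm:robust} determine the minimax rate over $\mathcal P_n(\sigma)$. It is the same whether $\gamma$ is known, well identified, or subject to no identification condition.

In part (2), the outcome score is degenerate in the sense of Sakamoto (2024). For $\rho=1$ and $s\geq2$, the infeasible estimator $\hat\beta(\theta_0)$ with the optimal bandwidth thus converges at rate $\sqrt{Nh}$ under both models. No feasible estimator does, and no first step satisfies \eqref{eq:fast} under both. This is why the links enter our measures of degeneracy, $\Omega_1$ and $\sigma_n$.

\section{Conclusion}
The kernel-weighted estimator for dyadic sample selection remains asymptotically normal with a distribution-free first step, in dense and sparse networks, once its score is corrected for that step. If the link equation is weakly identified or unidentified, a minimum distance estimator still attains the rate that is optimal with known link coefficients. Its criterion is not convex, and we have not addressed its computation. A data-driven bandwidth and inference of exact asymptotic size without Assumption \ref{a:H} also remain open.

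\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Charlier, E., B. Melenberg and A. van Soest (1995). A smoothed maximum score estimator for the binary choice panel data model with an application to labour force participation. \emph{Statistica Neerlandica} 49, 324--342.

Chen, X. and K. Kato (2020). Jackknife multiplier bootstrap: finite sample approximations to the $U$-process supremum with applications. \emph{Probability Theory and Related Fields} 176, 1097--1163.

Chiang, H. D. and A. Rafi (2026). Maximum score and non-smooth M-estimators with multiway dependence. arXiv:2604.10232.

Fafchamps, M. and F. Gubert (2007). The formation of risk sharing networks. \emph{Journal of Development Economics} 83, 326--350.

Graham, B. S., F. Niu and J. L. Powell (2024). Kernel density estimation for undirected dyadic data. \emph{Journal of Econometrics} 240. arXiv:1907.13630.

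Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. \emph{Journal of Multivariate Analysis} 14, 1--16.

Hall, P. and C. C. Heyde (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

Heckman, J. J. (1979). Sample selection bias as a specification error. \emph{Econometrica} 47, 153--161.

Honor\'e, B. E. (1992). Trimmed LAD and least squares estimation of truncated and censored regression models with fixed effects. \emph{Econometrica} 60, 533--565.

Horowitz, J. L. (1992). A smoothed maximum score estimator for the binary response model. \emph{Econometrica} 60, 505--531.

Horowitz, J. L. and C. F. Manski (1995). Identification and robustness with contaminated and corrupted data. \emph{Econometrica} 63, 281--302.

Kim, J. and D. Pollard (1990). Cube root asymptotics. \emph{Annals of Statistics} 18, 191--219.

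Kyriazidou, E. (1997). Estimation of a panel data sample selection model. \emph{Econometrica} 65, 1335--1364.

Lee, D. S. (2009). Training, wages, and sample selection: estimating sharp bounds on treatment effects. \emph{Review of Economic Studies} 76, 1071--1102.

Manski, C. F. (1987). Semiparametric analysis of random effects linear models from binary panel data. \emph{Econometrica} 55, 357--362.

Nolan, D. and D. Pollard (1987). $U$-processes: rates of convergence. \emph{Annals of Statistics} 15, 780--799.

Sakamoto, K. (2024). Dyadic regression with sample selection. arXiv:2405.17787.

Song, K. (2014). Semiparametric models with single-index nuisance parameters. \emph{Journal of Econometrics} 178, 471--483.

van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Annals of Statistics} 13, 768--774.
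\par}

\appendix
\section{Proofs}
\subsection*{Notation}
Positive constants $C$ and $c_*$ may change from line to line but do not depend on $n$ or on the distribution. We write $\delta=\theta-\theta_0$, $w_\delta=w_{\theta_0,\theta_0+\delta}$ and $\delta_0=1/(2L^2)$, and we take $n$ so large that $h\leq\delta_0$. Then $ht-Q'\delta\in\mathcal V$ for $|t|\leq1$ and $\|\delta\|\leq\delta_0$. Note that $|w_\delta|$ indicates that $V$ lies between $0$ and $-Q'\delta$. It is nondecreasing along rays in $\delta$, and $w_\delta=-\sgn(Q'\delta)|w_\delta|$. Let $\mathcal S$ consist of the constant $1$ and the functions $\sgn(Q'u)$, $u\in\mathbb R^q$. Put
\[
\bar a_n=n^{-1/2}+a_n,\qquad\kappa_n=n^{-1/2}+a_n/h .
\]

For a function $g$ of $(\zeta_1,\zeta_2,U_{12})$, let $g_1(\zeta_1)=E[g|\zeta_1]$ and
\[
\MM[g]=\frac2n\sum_{i=1}^ng_1(\zeta_i)-E[g].
\]
Clearly $|\MM[g]|\leq3\sup|g|$. The H\'ajek projection of $\PN[e]$ is $\LL[e]=\MM[e/\rho]$, and the remainder is $\DD[e]=\PN[e]-\LL[e]$. For bounded $k$, iterated expectations give
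\begin{equation}\label{eq:L}
\LL[e\,k(V,Q)]=\MM\big[\rho^{-1}E[e|V,Q,\zeta_1]\,k(V,Q)\big]=\MM\Big[\int m_e(v)k(v,Q)dv\Big].
\end{equation}

Call a scalar dyad-level variable $e$ \emph{admissible} if $E[|e|+e^2|V,Q,\zeta_1]\leq C\rho$ and $m_e$ has continuous derivatives of orders $0,\dots,s$ bounded by $C$ on $\mathcal V$. Given $\xi_1$, the shock $U_1$ is independent of $(V,Q)$. So $m_{\bar e}$ is the average of $m_e$ over the law of $U_1$ given $\xi_1$, and
\begin{equation}\label{eq:mean0}
E[m_{\tilde e}(v)|Q,\xi_1]=0 .
\end{equation}
It follows that the entries of $D$, $G$, $J(b)$, $\tilde D$ and $\tilde G$, and their products with entries of $Q$ or $QQ'$, are admissible.

We use two maximal inequalities. A class $\mathcal F$ with envelope $F$ is of \emph{VC type} if its $L^2(\mu)$ covering numbers at radius $\varepsilon\|F\|_{L^2(\mu)}$ are at most $(C/\varepsilon)^{C}$ for all probability measures $\mu$ and $\varepsilon\in(0,1]$. Indicators of halfspaces are of VC type, and so are the classes $\{k((V+Q'\delta)/h)\}$ for $k$ of bounded variation (Nolan and Pollard, 1987, Lemma 22). So are classes that are $CF$-Lipschitz in a bounded Euclidean parameter. The property is preserved by sums, products and multiplication by a fixed function. All our classes are jointly measurable in a Euclidean parameter, so their suprema are universally measurable.

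\begin{lem}\label{l:max}
Let $\mathcal F$ be of VC type with envelope $F$.
\begin{enumerate}
\item If $\mathcal F$ consists of functions of $(V,Q,\zeta_1)$, then $E\sup_{g\in\mathcal F}|\MM[g]-E[g]|\leq C(E[F^2]/n)^{1/2}$.
\item If $\mathcal F$ consists of functions of $(V,Q)$ and $e$ is admissible, then $E\sup_{g\in\mathcal F}|\DD[eg]|\leq C(E[F^2]/(N\rho))^{1/2}$.
\end{enumerate}
\end{lem}
All lemmas in this appendix maintain Assumptions \ref{a:data}--\ref{a:kernel} and are proved at its end.

\subsection*{Proof of Theorem \ref{thm:normal}}
We need three lemmas.

\begin{lem}\label{l:zero}
Almost surely, $m_{\bar D}(0)=0$, $m_{\bar G}(0)=0$, and $v\,m_{\bar D}(v)\geq0$ on $\mathcal V$. If $\phi=\tanh$, then also $\|m_{\bar G}(v)\|\leq L|m_{\bar D}(v)|$ on $\mathcal V$.
\end{lem}

\begin{lem}\label{l:exp}
Let $e$ be admissible.
\begin{enumerate}
\item Uniformly over $\|\delta\|\leq h$ and $\varsigma\in\mathcal S$,
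\[
\PN[e\varsigma K_h(V+Q'\delta)]=\MM[\varsigma\,m_e(-Q'\delta)]+O_p(a_n).
\]
\item If $s\geq2$, then uniformly over $\|\delta\|\leq h$,
\[
\PN[e\dot K_h(V+Q'\delta)]=-E[\dot m_e(0)]+O_p(\kappa_n+\|\delta\|).
\]
\item If $s\geq2$, then uniformly over $\|\delta\|\leq\delta_0$,
\[
\PN[eK_h(V+Q'\delta)]=\PN[eK_h(V)]-E[\dot m_e(0)Q']\delta+\|\delta\|\,O_p(\kappa_n+\|\delta\|).
\]
\end{enumerate}
\end{lem}

\begin{lem}\label{l:clt}
Under the conditions of Theorem \ref{thm:normal}, let $\Pi=O(1)$, $\Lambda_{ij}=\rho^{-1}\Psi_{ij}K_h(V_{ij})$ and $v_n^2=Var(\sum_{i<j}\Lambda_{ij})$. Then $\mathsf B_n=O(h^s)$, $\omega_n\geq c_*\ell_n$, $v_n/N=\omega_n(1+o(1))+O(h^s/\sqrt n)$, and
\[
v_n^{-1}\sum_{i<j}(\Lambda_{ij}-\mathsf B_n)\to_d\mathcal N(0,1).
\]
If $h^s=O(\ell_n)$, then also $\sum_{i<j}\Lambda_{ij}^2=O_p(v_n^2)$ and
\[
\sum_i\Big(\sum_{j\neq i}\Lambda_{ij}\Big)^2-\sum_{i<j}\Lambda_{ij}^2=v_n^2(1+o_p(1)).
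\]
\end{lem}

\subsubsection*{Step 1: Part (1)}
The bandwidth conditions give $a_n/h\to0$ and $\sqrt n\,h\to\infty$, and $1/n=o(\ell_n)$ always holds. Hence $\kappa_n\to0$ and
\begin{equation}\label{eq:rates}
\bar a_n=o(h),\qquad\bar a_n^2\leq\bar a_n\kappa_n=o(a_n).
\end{equation}
By Lemma \ref{l:zero} and \eqref{eq:mean0}, $E[m_G(0)]=0$ and $E[Qm_D(0)]=0$. Lemma \ref{l:exp}(1) at $\delta=0$ therefore shows that $\PN[GK_h(V)]$, $\PN[DQK_h(V)]$ and $\PN[JK_h(V)]-\Sigma_{WW}$ are all $O_p(\bar a_n)$. Let $\hat\delta=\hat\theta-\theta_0$. By Lemma \ref{l:exp}(3),
\begin{align*}
\PN[JK_h(V(\hat\theta))]&=\Sigma_{WW}+O_p(\bar a_n+\|\hat\delta\|),\\
\PN[GK_h(V(\hat\theta))]&=\PN[GK_h(V)]-\Gamma\hat\delta+\|\hat\delta\|O_p(\kappa_n+\|\hat\delta\|).
\end{align*}
The error $\hat\beta(\hat\theta)-\beta$ is the inverse of the first expression times the second. This gives part (1) with remainder $O_p(\bar a_n^2+\|\hat\delta\|^2+\kappa_n\|\hat\delta\|)$, which is $o_p(a_n+\|\hat\delta\|)$.

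\subsubsection*{Step 2: The first step}
Let $\hat\theta=\hat\theta_S$. Lemma \ref{l:max} and \eqref{eq:L} give
\[
\sup_{\theta\in\Theta}|(\PN-\PP)[D\,\mathcal K(V(\theta)/h)]|=O_p(n^{-1/2}+(N\rho)^{-1/2}).
\]
By Assumption \ref{a:bound}, replacing $\mathcal K(V(\theta)/h)$ with $\one\{V(\theta)\geq0\}$ changes the population criterion by $O(h)$, uniformly in $\theta$. The unsmoothed population criterion at $\theta_0$ exceeds its value at $\theta_0+\delta$ by $\PP[Dw_\delta]=\PP[|\bar D||w_\delta|]$. This gap is nondecreasing along rays, and for $\|\delta\|\leq\delta_0$ it equals
\[
E\int_0^{-Q'\delta}m_D(v)dv=\tfrac12\delta'H\delta+O(\|\delta\|^3).
\]
So the maximum at $\theta_0$ is well separated, and $\hat\delta=o_p(1)$. With probability tending to one, $\hat\theta_S$ is then interior and $\PN[DQK_h(V(\hat\theta_S))]=0$. Lemma \ref{l:exp}(3) turns this equation into
\[
H\hat\delta=\PN[DQK_h(V)]+\|\hat\delta\|O_p(\kappa_n+\|\hat\delta\|).
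\]
Thus $\hat\delta=O_p(\bar a_n)$ and, by \eqref{eq:rates}, $\hat\delta=H^{-1}\PN[DQK_h(V)]+o_p(a_n)$.

\subsubsection*{Step 3: Conclusion}
In both cases of part (2), Steps 1 and 2 give $c'(\hat\beta(\hat\theta)-\beta)=N^{-1}\sum_{i<j}\Lambda_{ij}+o_p(a_n)$. Since $a_n\leq h^s+C\omega_n$, Lemma \ref{l:clt} finishes the proof.\qed

\subsection*{Proof of Proposition \ref{prop:var}}
For a symmetric array $x$, define the norm
\[
\|x\|_*^2=\frac1{N^2}\bigg\{\sum_i\Big(\sum_{j\neq i}x_{ij}\Big)^2+\sum_{i<j}x_{ij}^2\bigg\}.
\]
Here $a_n=O(\ell_n)$. By Lemma \ref{l:clt} and the Cauchy--Schwarz inequality, the first claim follows once $\|\hat\Lambda-\Lambda\|_*=o_p(a_n)$. The second then follows from Theorem \ref{thm:normal}.

We know that $\hat\delta$ and $\hat\beta-\beta$ are $O_p(\bar a_n)=o_p(h)$, and $G(\hat\beta)=G-J(\hat\beta-\beta)$. By Lemma \ref{l:exp}, the errors of $\hat\Sigma_{WW}$, $\hat\Gamma$ and $\hat H$ are $O_p(\kappa_n)$. So $\hat\Lambda-\Lambda$ is a finite sum of arrays of the forms $O_p(\kappa_n)x^{(1)}$ and $O_p(1)x^{(2)}$, where, for admissible $e$,
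\[
x^{(1)}=\rho^{-1}eK_h(V),\qquad x^{(2)}=\rho^{-1}e\{K_h(\hat V)-K_h(V)\}=\hat\delta'\int_0^1\rho^{-1}eQ\dot K_h(V+tQ'\hat\delta)dt .
\]
Given $\zeta_i$, the entries of row $i$ of $x^{(1)}$ are i.i.d.\ with mean $O(1)$ and second moment $O(1/(\rho h))$. Hence $\|x^{(1)}\|_*=O_p(n^{-1/2}+\ell_n)$.

For $\|\delta\|\leq h$, the variables $\rho^{-1}eQ\dot K_h(V+Q'\delta)$ have bounded means given $\zeta_i$, by integration by parts. Their envelope $C\rho^{-1}h^{-2}|e|\one\{|V|\leq(1+L)h\}$ has conditional second moment $O(1/(\rho h^3))$. Applying \eqref{eq:vw} below conditionally on $\zeta_i$, we get
\[
E\sup_{\|\delta\|\leq h}\Big\|\sum_{j\neq i}\rho^{-1}e_{ij}Q_{ij}\dot K_h(V_{ij}+Q_{ij}'\delta)\Big\|^2\leq C\Big(n^2+\frac n{\rho h^3}\Big).
\]
The envelope also bounds the sum of squares in $\|\cdot\|_*$. Thus $\|x^{(2)}\|_*=\|\hat\delta\|O_p(n^{-1/2}+\ell_n/h)$. Altogether $\|\hat\Lambda-\Lambda\|_*=O_p(\bar a_n\kappa_n)$, which is $o_p(a_n)$ by \eqref{eq:rates}.\qed

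\subsection*{Proof of Theorem \ref{thm:robust}}
We need one more lemma.
\begin{lem}\label{l:wedge}
Let $e$ be admissible, with $|E[e|V,Q,\zeta_1]|\leq\sigma\rho$ and $\sup_{\mathcal V}|\dot m_e|\leq\sigma$, where $\sigma$ may depend on $n$. Uniformly over $\varsigma\in\mathcal S$,
\begin{align}
\sup_{\|\delta\|\leq\delta_0}\big|(\MM-E)[\varsigma\,m_e(-Q'\delta)]\big|&=O_p(\sigma n^{-1/2}),\label{eq:w1}\\
\sup_{\delta\in\mathbb R^q}\frac{\big|(\PN-\PP)[e\varsigma|w_\delta|]\big|}{h+\|\delta\|}&=O_p(\sigma n^{-1/2}+\ell_n).\label{eq:w2}
\end{align}
\end{lem}
We will also use the identity
\begin{equation}\label{eq:mv}
G-G(b)=\int_0^1J(\beta+t(b-\beta))dt\,(b-\beta).
\end{equation}
Since $\dot\phi(x+y)\geq e^{-2|y|}\dot\phi(x)$ for $\phi=\tanh$, we have $J(b)\succeq c_*J$ for all $b\in\mathcal B$.

\subsubsection*{Step 1: The criterion at the truth}
Let $e$ be an entry of $D$ or $G$. In Lemma \ref{l:exp}(1), write $m_e=m_{\bar e}+m_{\tilde e}$, and apply \eqref{eq:w1} and \eqref{eq:mean0} to $\tilde e$. Uniformly over $\|\delta\|\leq h$ and $\varsigma\in\mathcal S$, this gives
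\begin{equation}\label{eq:local}
\PN[e\varsigma K_h(V+Q'\delta)]=\MM[\varsigma\,m_{\bar e}(-Q'\delta)]+O_p(r_n).
\end{equation}
At $\delta=0$, Lemma \ref{l:zero} shows that $T_1(\beta,\theta_0)$ and $T_2(\theta_0)$ are $O_p(r_n)$.

By Lemma \ref{l:dom}, every dyad in the sample satisfies $\|\bar G\||w_\delta|\leq\hat M\bar Dw_\delta$. As $\hat M\leq L$,
\[
\big\|\PN[G|w_\delta|]\big\|-\hat M\,\PN[Dw_\delta]\leq\big\|\PN[\tilde G|w_\delta|]\big\|+L\big|\PN[\tilde D\sgn(Q'\delta)|w_\delta|]\big| .
\]
Both averages on the right have mean zero. So \eqref{eq:w2} gives $T_3(\beta,\theta_0)=O_p(r_n)$.

\subsubsection*{Step 2: The case $\|\delta\|>h$}
Take $\vartheta=\theta_0$ in $T_3(b,\theta)$ and $\vartheta=\theta$ in $T_3(\beta,\theta_0)$. Since $w_{\theta,\theta_0}=-w_\delta$,
\begin{align*}
\big\|\PN[G(b)|w_\delta|]\big\|&\leq-\hat M\,\PN[Dw_\delta]+2\|\delta\|\,T(b,\theta),\\
\big\|\PN[G|w_\delta|]\big\|&\leq\hat M\,\PN[Dw_\delta]+2\|\delta\|\,T(\beta,\theta_0).
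\end{align*}
Adding the two lines yields
\begin{equation}\label{eq:far}
\big\|\PN[(G-G(b))|w_\delta|]\big\|\leq2\|\delta\|\{T(b,\theta)+T(\beta,\theta_0)\}.
\end{equation}
For $\|\delta\|\leq\delta_0$, Assumptions \ref{a:smooth} and \ref{a:wedge} give
\[
\PP[J|w_\delta|]=E\Big[|Q'\delta|\int_0^1m_J(-tQ'\delta)dt\Big]\succeq(\|\delta\|/L-C\|\delta\|^2)I .
\]
Because $|w_\delta|$ grows along rays and $\Theta$ is bounded, $\PP[J|w_\delta|]\succeq c_*\|\delta\|I$ for all $\theta\in\Theta$. By \eqref{eq:w2} with $\sigma=C$, we have $(\PN-\PP)[J|w_\delta|]=\|\delta\|o_p(1)$ uniformly over $\|\delta\|>h$. So with probability tending to one, $\PN[J(b)|w_\delta|]\succeq c_*\|\delta\|I$ for all $b\in\mathcal B$ and all $\theta\in\Theta$ with $\|\delta\|>h$. Combining this with \eqref{eq:mv}, \eqref{eq:far} and Step 1 proves \eqref{eq:key} in this case.

\subsubsection*{Step 3: The bias when $\|\delta\|\leq h$}
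Let $p_\delta(\zeta_1)=E[\,|m_{\bar D}(-Q'\delta)|\,|\,\zeta_1]$. Let $p(\delta)$ be its mean and $\hat p(\delta)$ its average over the $n$ nodes. By Lemma \ref{l:zero}, $0\leq p_\delta\leq Ch$, so its variance is at most $Ch\,p(\delta)$. Bernstein's inequality and $a_n\geq1/(n\sqrt h)$ give
\[
\Pr\big(|\hat p(\delta)-p(\delta)|>p(\delta)/4+a_n\big)\leq2\exp(-c_*na_n/h)\leq2\exp(-c_*h^{-3/2}).
\]
The ball $\|\delta\|\leq h$ has an $h^s$-net of at most $Ch^{-sq}$ points, and $p_\delta$ is $C$-Lipschitz in $\delta$. Hence, with probability tending to one,
\[
|\hat p(\delta)-p(\delta)|\leq p(\delta)/4+Ca_n\qquad\text{for all }\|\delta\|\leq h .
\]
Apply \eqref{eq:local} with $e=D$ and $\varsigma=\sgn(-Q'\delta)$. By Lemma \ref{l:zero}, $\varsigma\,m_{\bar D}(-Q'\delta)=|m_{\bar D}(-Q'\delta)|$, so
\[
p(\delta)/2-Ca_n\leq2\hat p(\delta)-p(\delta)=\MM[\varsigma\,m_{\bar D}(-Q'\delta)]\leq T_2(\theta)+O_p(r_n).
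\]
Lemma \ref{l:zero} also gives $\|\MM[m_{\bar G}(-Q'\delta)]\|\leq L\{2\hat p(\delta)+p(\delta)\}\leq C\{p(\delta)+a_n\}$. Using \eqref{eq:local} for $G$, we obtain $\|\PN[GK_h(V(\theta))]\|\leq CT_2(\theta)+O_p(r_n)$. By the definition of $T_1$,
\begin{equation}\label{eq:near}
\big\|\PN[(G-G(b))K_h(V(\theta))]\big\|\leq C\,T(b,\theta)+O_p(r_n),
\end{equation}
uniformly over $b\in\mathcal B$ and $\|\delta\|\leq h$.

\subsubsection*{Step 4: Conclusion}
For each fixed $b$, Lemma \ref{l:exp}(1) gives $\PN[J(b)K_h(V+Q'\delta)]=E[m_{J(b)}(0)]+o_p(1)$ uniformly over $\|\delta\|\leq h$. Assumption \ref{a:wedge} and $\|Q\|\leq L$ imply $E[m_J(0)]\succeq I/L^2$, so $E[m_{J(b)}(0)]\succeq c_*I$. The sample matrix is Lipschitz in $b$, with constant at most $Ch^{-1}\PN[d_1d_2\one\{|V|\leq(1+L)h\}]=O_p(1)$. Covering $\mathcal B$ by finite nets shows that, with probability tending to one, $\PN[J(b)K_h(V+Q'\delta)]\succeq c_*I$ for all $b\in\mathcal B$ and $\|\delta\|\leq h$. Now \eqref{eq:mv} and \eqref{eq:near} give \eqref{eq:key} for $\|\delta\|\leq h$.

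Finally, $T(\check\beta,\check\theta)\leq T(\beta,\theta_0)+h^s=O_p(r_n)$, so \eqref{eq:key} implies $\check\beta-\beta=O_p(r_n)$.\qed

\subsection*{Proof of Theorem \ref{thm:lower}}
\subsubsection*{Step 1: A family of models}
Let $z_i,x_i,U_i$ be independent. Here $z_i$ has a symmetric, infinitely differentiable density $f_z$ supported on $[-1,1]$, $x_i$ is uniform on $[0,1/2]^{\max(q,q_w)}$, and $U_i$ has density $\cos^2(\pi u/2)$ on $[-1,1]$. Let $S=z_i+z_j$. Let $Q$ and $\Delta W$ be the first $q$ and the first $q_w$ coordinates of $x_i+x_j$, and call their common first coordinate $x$. With $\iota_1=1$ and $\iota_2=-1$, set $R_t=\iota_t\Delta R/2$, $W_t=\iota_t\Delta W/2$ and $\psi=\varphi=0$. We only use values of $\theta_0$ so small that $|V|\leq3$.

Let $\Upsilon=x(U_i+U_j)$, and choose $g_1,g_2\in[0,1]$ and a function $\mu=\mu(V,x)\in[0,1]$. For each dyad and period, draw independently two standard exponentials $\mathcal E_t,\mathcal E_t^*$, a standard normal $\mathcal N_t$, and $I_t\sim\text{Bernoulli}(1-\mu)$. Put
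\[
\eta_t^*=3-\mathcal E_t-\iota_tg_1\Upsilon/2,\qquad\epsilon_t=\mu\eta_t^*-I_t\mathcal E_t^*+\mathcal N_t+\iota_tg_2\Upsilon/2 .
\]
Independently, each dyad is active with probability $\rho$. An active dyad has $\eta_t=\eta_t^*$. An inactive one has $\eta_1=\eta_2=3$ and never links. Swapping the periods and changing the signs of $U_i,U_j$ shows that Assumption \ref{a:exch} holds.

An active dyad has $d_t=1$ exactly when
\begin{equation}\label{eq:link}
\mathcal E_t\geq3-\iota_t(V+g_1\Upsilon)/2 .
\end{equation}
This threshold is positive, so given $d_t=1$ the overshoot $\mathcal E_t^\circ=\iota_tV/2-\eta_t^*$ is standard exponential. So is $\mathcal E_t^{**}=\mu\mathcal E_t^\circ+I_t\mathcal E_t^*$, because its Laplace transform is
\[
\frac1{1+\mu y}\Big(\mu+\frac{1-\mu}{1+y}\Big)=\frac1{1+y}.
\]
Given the node variables and all links, the observed outcomes are therefore independent, with
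\begin{equation}\label{eq:out}
Y_t=\iota_t(\Delta W'\beta+\mu V+g_2\Upsilon)/2+\mathcal N_t-\mathcal E_t^{**}.
\end{equation}

\subsubsection*{Step 2: The assumptions}
Suppose that $v\mapsto v\mu(v,x)$ has $s$ continuous derivatives bounded by $C$. We have $f(v|Q,\zeta_1)=f_z(v-z_1-Q'\theta_0)$, and given $(Q,\zeta_1)$ the index $V$ is independent of $(x_2,U_2)$. With $y=(V+g_1\Upsilon)/2$, the means of $d_1d_2$, $D$ and $|D|$ given $\zeta_1,\zeta_2$ are
\[
\rho e^{-6},\qquad2\rho e^{-3}\sinh y,\qquad2\rho e^{-3}\cosh y-2\rho e^{-6}.
\]
Given also $d_1d_2=1$, the difference $\Delta\epsilon$ is $\mu V+g_2\Upsilon$ plus a symmetric noise with a fixed law and all moments.

These formulas give the upper bounds and the smoothness in Assumptions \ref{a:bound}, \ref{a:smooth} and \ref{a:rank}, for both choices of $\phi$ and large $L$. The eigenvalue bounds in Assumptions \ref{a:rank}--\ref{a:wedge} hold for small $\theta_0$ because $\int f_z^2>0$, the vectors $Q$ and $\Delta W$ have densities, and $\dot m_{\bar D}(0)\geq e^{-3}f(0|Q,\zeta_1)$. The shocks $U_i$ enter only through smooth functions of $g_1\Upsilon$ and $g_2\Upsilon$, so $\sigma_n\leq C_1\max(g_1,g_2)$ for a constant $C_1\geq1$.

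\subsubsection*{Step 3: Three pairs of models}
In each pair, the first model has $\beta=0$, $\theta_0=0$ and $\mu=1/2$. Let $\mathbf e$ be the first coordinate vector and let $c_1>0$ be small.

(i) Take $g_1=g_2=0$, $h_*=(N\rho)^{-1/(2s+1)}$ and $\varepsilon=c_1h_*^s$. Let $\chi:\mathbb R\to[0,1]$ be smooth, supported on $[-1,1]$, and equal to one on $[-1/2,1/2]$. The second model has $\theta_0=0$, $\beta=\varepsilon\mathbf e$ and
\[
\mu=\tfrac12+\varepsilon x\{\chi(V/h_*)-1\}/V .
\]
Then $|\mu-1/2|\leq2c_1$, and $v\mu$ has $s$ bounded derivatives. The links have the same law in both models, and the locations in \eqref{eq:out} differ by $\varepsilon x\chi(V/h_*)/2$. Shifting $\mathcal N_t-\mathcal E_t^{**}$ by $y$ costs at most $y^2/2$ in Kullback--Leibler divergence. The divergence between the two laws of the data is thus at most $CN\rho h_*\varepsilon^2=Cc_1^2$.

(ii) For $\sigma>0$, take $g_1=0$, $g_2=\sigma/C_1$ and $\varepsilon=c_1g_2/\sqrt n$. The second model has $\beta=\varepsilon\mathbf e$, $\theta_0=0$ and $\mu=1/2$.

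(iii) Take $g_1=1/C_1$, $g_2=0$ and $\varepsilon=c_1g_1/\sqrt n$. The second model has $\theta_0=\varepsilon\mathbf e$, $\beta=-\varepsilon\mathbf e/2$ and $\mu=1/2$. Then $\Delta W'\beta+\mu V=S/2$ in both models. Also $m_G(0)=0$ in both, by Step 2.

In (ii) and (iii), equations \eqref{eq:link} and \eqref{eq:out} show that the second model generates the same law of the data as the first model does after every $U_i$ is shifted by $c_1/(2\sqrt n)$. The square root of the density of $U_i$ is Lipschitz and compactly supported. The squared Hellinger distance between the two laws is therefore at most $Cc_1^2$.

For small $c_1$, each pair has total variation distance at most $1/2$. Under one model of the pair, any estimator of a parameter then errs by at least half the distance between its two values, with probability at least $1/4$. Using whichever of (i) and (ii) has the larger $\varepsilon$ proves part (1). Pair (iii) proves part (2).\qed

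\subsection*{Proofs of Lemmas}
\subsubsection*{Proof of Lemma \ref{l:max}}
We rely on two standard bounds for i.i.d.\ variables $\mathsf x_i$ and a VC type class with envelope $F$:
\begin{align}
E\sup_g\Big|\frac1n\sum_i\{g(\mathsf x_i)-E[g]\}\Big|^2&\leq\frac{C\,E[F^2]}{n},\label{eq:vw}\\
E\sup_g\Big|\frac1N\sum_{i<j}(\pi_2g)(\mathsf x_i,\mathsf x_j)\Big|&\leq\frac{C\,E[F^2]^{1/2}}n.\label{eq:np}
\end{align}
The first is Theorem 2.14.1 of van der Vaart and Wellner (1996). In the second, $g$ is a symmetric kernel and $\pi_2g$ is its second-order Hoeffding projection; see Nolan and Pollard (1987) and Chen and Kato (2020, Section 5).

For (1), give each node $i$ an independent partner $\zeta_i^*$ with the law of $\zeta_1$. Then $\MM[g]-E[g]$ is the conditional mean of $2n^{-1}\sum_i\{g(\zeta_i,\zeta_i^*)-E[g]\}$ given $\zeta_1,\dots,\zeta_n$. Apply Jensen's inequality and \eqref{eq:vw}.

For (2), let $e^*=E[e|\zeta_1,\zeta_2]$. Then
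\[
\rho\,\DD[eg]=\frac1N\sum_{i<j}(e_{ij}-e_{ij}^*)g_{ij}+\frac1N\sum_{i<j}\pi_2(e^*g)(\zeta_i,\zeta_j).
\]
Given all the $\zeta_i$, the terms of the first sum are independent and centered. Symmetrization and Dudley's entropy bound show that its expected supremum is at most $C(E[e^2F^2]/N)^{1/2}$. The second sum obeys the same bound by \eqref{eq:np}. Finally, $E[e^2F^2]\leq C\rho E[F^2]$.\qed

\subsubsection*{Proof of Lemma \ref{l:zero}}
Average the inequalities of Lemma \ref{l:dom} given $(V,Q,\xi_1)$, noting that $\bar D$ does not change sign given $V$. For almost every $v$, this yields $v\,m_{\bar D}(v)\geq0$ and, by the Cauchy--Schwarz inequality and Assumption \ref{a:bound}, $\|m_{\bar G}(v)\|\leq C|m_{\bar D}(v)|^{1/2}$. For $\phi=\tanh$ it also yields $\|m_{\bar G}(v)\|\leq L|m_{\bar D}(v)|$. By continuity these hold for every $v\in\mathcal V$. The first forces $m_{\bar D}(0)=0$, and the second then forces $m_{\bar G}(0)=0$.\qed

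\subsubsection*{Proof of Lemma \ref{l:exp}}
For $y\geq h$, the class $\{\varsigma K_h(V+Q'\delta):\|\delta\|\leq y,\ \varsigma\in\mathcal S\}$ is of VC type with envelope $Ch^{-1}\one\{|V|\leq(1+L)y\}$. The same holds for $h\dot K_h$ in place of $K_h$. Lemma \ref{l:max}(2) gives
\begin{equation}\label{eq:D}
E\sup_{\|\delta\|\leq y,\,\varsigma}\Big\{\big|\DD[e\varsigma K_h(V+Q'\delta)]\big|+h\big|\DD[e\dot K_h(V+Q'\delta)]\big|\Big\}\leq C\ell_n\sqrt{y/h}.
\end{equation}
For $\|\delta\|\leq\delta_0$, Taylor's theorem and Assumption \ref{a:kernel} give, uniformly in $(Q,\zeta_1)$,
\[
\int m_e(v)K_h(v+Q'\delta)dv=m_e(-Q'\delta)+O(h^s),
\]
and, if $s\geq2$,
\[
\int m_e(v)\dot K_h(v+Q'\delta)dv=-\int\dot m_e(ht-Q'\delta)K(t)dt=-\dot m_e(0)+O(h^{s-1}+\|\delta\|).
\]
Also $\MM[\dot m_e(0)]=E[\dot m_e(0)]+O_p(n^{-1/2})$. Parts (1) and (2) follow from these displays, \eqref{eq:L}, and \eqref{eq:D} with $y=h$.

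For (3), write
\[
k_\delta=K_h(V+Q'\delta)-K_h(V)=\delta'\int_0^1Q\dot K_h(V+tQ'\delta)dt .
\]
Applying the preceding expansion to the entries of $eQ$ gives $\LL[ek_\delta]=-E[\dot m_e(0)Q']\delta+\|\delta\|O_p(n^{-1/2}+h^{s-1}+\|\delta\|)$. It remains to bound $|\DD[ek_\delta]|/\|\delta\|$, which we do shell by shell as in Kim and Pollard (1990). Over $0<\|\delta\|\leq h$, the integral representation and \eqref{eq:D} bound its expected supremum by $C\ell_n/h$. Over $2^{j-1}h<\|\delta\|\leq2^jh$, the bound \eqref{eq:D} for $K_h$ gives $C2^{-j/2}\ell_n/h$. The sum over $j\geq1$ is at most $C\ell_n/h\leq C\kappa_n$.\qed

\subsubsection*{Proof of Lemma \ref{l:clt}}\mbox{}\\
\emph{Step 1: Moments.} Let $\lambda=\rho h$, so that $\lambda\to0$ and $n^2\lambda\to\infty$. Decompose
\[
\Lambda_{ij}=\mathsf B_n+\alpha_i+\alpha_j+y_{ij},\qquad\alpha_i=\alpha(\zeta_i)=E[\Lambda_{ij}|\zeta_i]-\mathsf B_n .
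\]
We have $E[\Lambda_{12}|\zeta_1]=E[m_\Psi(0)|\zeta_1]+O(h^s)$, and $E[m_\Psi(0)]=0$ by Lemma \ref{l:zero} and \eqref{eq:mean0}. Hence $\mathsf B_n=O(h^s)$, $|\alpha_i|\leq C$, and $\mathsf a=E[\alpha_1^2]$ satisfies $2\sqrt{\mathsf a}=\sqrt{\Omega_1}+O(h^s)$. Assumption \ref{a:bound} gives
\[
E[|\Lambda_{12}|^k+|y_{12}|^k\,|\,\zeta_1]\leq C\lambda^{1-k},\qquad k=1,\dots,4 .
\]
Since $GD=0$, Assumption \ref{a:rank} implies $\Omega_2\geq c_*$ and $E[y_{12}^2]=E[\Lambda_{12}^2]+O(1)=(\Omega_2+o(1))/\lambda$. Now
\[
v_n^2=n(n-1)^2\mathsf a+NE[y_{12}^2]\asymp n^3\mathsf a+n^2/\lambda,
\]
which gives the claims about $\omega_n$ and $v_n/N$. Because $v_n^4\geq c_*(n^5\mathsf a/\lambda+n^4/\lambda^2)$,
\begin{equation}\label{eq:small}
n^5\mathsf a+n^4\mathsf a\lambda^{-1}+n^2\lambda^{-3}+n^3\lambda^{-2}+n^4\lambda^{-1}=o(v_n^4).
\end{equation}

Let $\mathcal T$ be the integral operator with symmetric kernel $E[y_{12}|\zeta_1,\zeta_2]$, acting on square-integrable functions of $\zeta_1$. Since $E[|y_{12}|\,|\,\zeta_1]\leq C$, Schur's test gives $\|\mathcal T\|\leq C$. Its Hilbert--Schmidt norm satisfies $\|\mathcal T\|_{HS}^2\leq C/\lambda$. The kernel of $\mathcal T^2$ is $k_{12}=E[y_{13}y_{23}|\zeta_1,\zeta_2]$, which has mean zero given either argument. Thus
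\begin{equation}\label{eq:op}
E[(\mathcal T\alpha)(\zeta_1)^2]\leq C\mathsf a,\qquad E[k_{12}^2]\leq\|\mathcal T\|^2\|\mathcal T\|_{HS}^2\leq C/\lambda .
\end{equation}

\emph{Step 2: Normality.} The centered sum is $\sum_j\mathsf z_j$, where $\mathsf z_j=(n-1)\alpha_j+\sum_{i<j}y_{ij}$. These are martingale differences for the filtration generated by the first $j$ nodes and the dyads among them. Given $\zeta_j$, the $y_{ij}$ with $i<j$ are i.i.d.\ and centered. Therefore
\[
\sum_jE[\mathsf z_j^4]\leq C(n^5\mathsf a+n^2\lambda^{-3}+n^3\lambda^{-2})=o(v_n^4).
\]
The sum of the conditional variances has mean $v_n^2$ and equals
\[
n(n-1)^2\mathsf a+2(n-1)\sum_i(n-i)(\mathcal T\alpha)(\zeta_i)+\sum_i(n-i)E[y_{ij}^2|\zeta_i]+2\sum_{i<i'}(n-i')k_{ii'} .
\]
By \eqref{eq:op}, the three random terms have variances at most $Cn^5\mathsf a$, $Cn^3\lambda^{-2}$ and $Cn^4\lambda^{-1}$. All are $o(v_n^4)$. So Lyapunov's condition holds and the normalized conditional variance tends to one in probability. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives normality.

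\emph{Step 3: Sums of squares.} Each of $\sum_{i<j}\Lambda_{ij}^2$ and $\sum_{i<j}y_{ij}^2$ has mean $NE[y_{12}^2]+O(N)$ and variance at most $C(n^2\lambda^{-3}+n^3\lambda^{-2})$. So each equals $NE[y_{12}^2]+o_p(v_n^2)$. Next,
\[
\sum_{j\neq i}\Lambda_{ij}=\Big\{(n-2)\alpha_i+\sum_{j\neq i}y_{ij}\Big\}+\Big\{(n-1)\mathsf B_n+\sum_{j=1}^n\alpha_j\Big\}.
\]
When $h^s=O(\ell_n)$, the squares of the second bracket sum over $i$ to $O_p(n/\lambda+n^2\mathsf a)=o_p(v_n^2)$. The squares of the first bracket sum to
\[
(n-2)^2\sum_i\alpha_i^2+2\sum_{i<j}y_{ij}^2+2(n-2)\sum_{i\neq j}\alpha_iy_{ij}+\sum_{i,j,j'\text{ distinct}}y_{ij}y_{ij'} .
\]
The first term has mean $n(n-2)^2\mathsf a$ and variance at most $Cn^5\mathsf a$. The third has mean zero and, by \eqref{eq:op}, variance at most $Cn^2(n^3\mathsf a+n^2\mathsf a/\lambda)$.

In the second moment of the fourth term, a product has mean zero if some node appears in only one of its factors. The remaining products either involve three nodes or form a four-cycle. The former have means bounded by $E[y_{12}^2y_{13}^2]\leq C\lambda^{-2}$, and the latter have mean $E[k_{12}^2]$. This second moment is thus at most $C(n^3\lambda^{-2}+n^4\lambda^{-1})$.

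By \eqref{eq:small} and the Cauchy--Schwarz inequality, $\sum_i(\sum_{j\neq i}\Lambda_{ij})^2=n^3\mathsf a+2NE[y_{12}^2]+o_p(v_n^2)$. Subtracting $\sum_{i<j}\Lambda_{ij}^2$ proves the last claim.\qed

\subsubsection*{Proof of Lemma \ref{l:wedge}}
On $\mathcal V$, the function $m_e$ is bounded by $L\sigma$ and is $\sigma$-Lipschitz. The classes $\{\varsigma\,m_e(-Q'\delta)\}$ and $\{\varsigma|Q'u|\,m_e(-Q'\delta)\}$, indexed by $\varsigma\in\mathcal S$, $\|u\|=1$ and $\|\delta\|\leq\delta_0$, are therefore of VC type with envelope $C\sigma$. Lemma \ref{l:max}(1) applied to the first class gives \eqref{eq:w1}.

For $0<\|\delta\|\leq\delta_0$ and $u=\delta/\|\delta\|$, identity \eqref{eq:L} gives
\[
(\LL-\PP)[e\varsigma|w_\delta|]=\|\delta\|\int_0^1(\MM-E)\big[\varsigma|Q'u|\,m_e(-tQ'\delta)\big]dt .
\]
By Lemma \ref{l:max}(1) for the second class, this is $\|\delta\|O_p(\sigma n^{-1/2})$ uniformly. For $\|\delta\|>\delta_0$, the same bound follows from the class $\{\rho^{-1}E[e|V,Q,\zeta_1]\,\varsigma|w_\delta|\}$, whose envelope is $\sigma$.

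Finally, over $\|\delta\|\leq2^jh$ the functions $\varsigma|w_\delta|$ have envelope $\one\{|V|\leq2^jLh\}$. Lemma \ref{l:max}(2) yields
\[
E\sup_{\delta,\varsigma}\frac{|\DD[e\varsigma|w_\delta|]|}{h+\|\delta\|}\leq C\sum_{j\geq0}\frac1{2^jh}\Big(\frac{2^jh}{N\rho}\Big)^{1/2}\leq C\ell_n .
\]
Since $\PN-\PP=(\LL-\PP)+\DD$, this proves \eqref{eq:w2}.\qed

\end{document}
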